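# Limits of Bandwidth-Constrained Distributed Least Squares Tracking: Periodic versus Data-Dependent Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $p$ agents can track the least squares solutions of $Ax=b(k)$, $x\in\mathbb R^n$, when each agent observes some entries of $b(k)$ and broadcasts $\bar n<n$ real numbers per iteration. The tracking gain is the worst steady-state error when $b$ moves by at most one unit per iteration. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A^\dagger$, and let $D$ be the diameter of the communication graph. We assume that the graph is connected and has two vertices of bounded degree, as trees and rings do. Algorithms are deterministic and may be designed with knowledge of $A$ and the graph. We prove that the best gain of a linear algorithm is, up to constant factors,
$$D\sigma_1+\frac1{\bar n}\Big(\sum_{\ell\ge0}(2^\ell\sigma_{2^\ell})^{2/3}\Big)^{3/2},$$
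and that a periodic schedule attains it. For all algorithms whose packets depend continuously on the observations, we prove a lower bound of order $D\sigma_1+\sum_j\sigma_j/\bar n$. A data-dependent schedule, tuned to the bound on the variation of $b$, attains this within a factor $O(\sqrt{\log p})$. The largest advantage of continuous over linear algorithms is of order $\sqrt{\log q}$, where $q=\lceil n/\bar n\rceil$.

## I. Introduction

Estimation and regression over networks often lead to a linear algebraic equation (LAE) whose rows belong to different agents. When new measurements keep arriving, its least squares (LS) solution moves and the agents have to follow it. If the solution does not fit into one packet, part of what each agent knows is always out of date.

Several distributed LAE solvers use short packets. For equations with an exact solution, the agents may send portions of their estimates in turn [2], or scalar projections of them [3]. Liu [1] treats LS solutions with the DT-SD-LS algorithm, which splits each estimate into $q$ portions and transmits them cyclically. For a small step size and under a diagonalizability assumption, [1, Theorem 3] bounds the tracking error by a decaying term plus a constant $\kappa_3$ times the largest single-step variation of the observations. Similar estimates are known for dynamic average consensus [4] and, in mean square, for compressed adaptive filters [5]. Each is an upper bound for a particular algorithm. They do not say how small $\kappa_3$ can be, or whether periodic scheduling is the right way to make it small.

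The limitations that we know of concern other models. The works [6], [7] constrain the bit rate for stochastic sources. Aspeel et al. [8], [9] count real-valued messages, as we do. They identify the number of messages of a linear controller with the rank of a causal matrix, and reduce that rank numerically. Event-based sampling can beat periodic sampling under stochastic noise [10]. In contrast, Antunes and Hespanha [11] show, under mild assumptions, that it cannot improve both the $\ell_2$ gain and the transmission rate when the whole state is sent.

This work bounds the best possible tracking gain for each coefficient matrix. Algorithms are deterministic, and may use information about $A$ and the graph that is exchanged once at start-up. Let $\delta$ be the second smallest vertex degree, and let $S(\sigma)=(\sum_\ell(2^\ell\sigma_{2^\ell})^{2/3})^{3/2}$. We make four contributions.

1. On every connected graph, a linear algorithm with a nonuniform periodic schedule has gain at most $4D\sigma_1+4S(\sigma)/\bar n$ (Theorem 1).
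2. Every algorithm with continuous packets has gain $\Omega(D\sigma_1+\sum_j\sigma_j/(\delta\bar n))$ (Theorem 2).
3. Every linear algorithm has gain $\Omega(D\sigma_1+S(\sigma)/(\delta\bar n))$ (Theorem 3). This is the main result. For bounded $\delta$, no time-varying linear code, whatever its memory, beats periodic scheduling by more than a constant factor.
4. An algorithm with continuous packets, tuned to the variation bound, has gain $O(D\sigma_1+\sqrt{\log p}\,\sum_j\sigma_j/\bar n)$ (Theorem 4). For bounded $\delta$, the worst-case ratio of the optimal linear gain to the optimal continuous gain is $\Theta(\sqrt{\log q})$ (Corollary 1).

Section II formulates the problem. Section III gives the periodic algorithm, Section IV the lower bounds, and Section V the data-dependent algorithm. Auxiliary lemmas are collected in Section VI. Section VII gives examples, including one in which DT-SD-LS is suboptimal by a factor of order at least $q$ for every tuning. Section VIII lists what remains open.

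## II. Preliminaries

*Notations:* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. Logarithms are to base 2, and $\mathbb N=\{0,1,\dots\}$. For subspaces $\mathcal Y\subseteq\mathcal X$, the orthogonal complement of $\mathcal Y$ in $\mathcal X$ is $\mathcal X\ominus\mathcal Y$. The letters $c,C$ denote positive absolute constants.

For a sequence $\sigma_1\ge\dots\ge\sigma_r>0$, extended by zeros, let $L:=\lfloor\log r\rfloor$. The integers $\ell=0,\dots,L$ are called *levels*. Define
$$w_\ell:=2^\ell\sigma_{2^\ell},\qquad \|\sigma\|_1:=\sum_j\sigma_j,\qquad S(\sigma):=\Big(\sum_{\ell}w_\ell^{2/3}\Big)^{3/2}.$$
Thus $S$ is the dyadic form of the Lorentz $\ell_{1,2/3}$ quasi-norm. Monotonicity gives $\|\sigma\|_1\le\sum_\ell w_\ell\le2\|\sigma\|_1$.

*Graph theory:* The graph $G$ is undirected and connected, with $p\ge2$ vertices and diameter $D$. The second entry in its nondecreasing list of degrees is $\delta$. We have $\delta=1$ for trees and $\delta=2$ for rings, and $\delta$ never exceeds twice the average degree.

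*Problem formulation:* Let $A\in\mathbb R^{m\times n}$ have rank $r\ge1$, and let $A^\dagger=V\Sigma U^\top$ be a reduced singular value decomposition with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Then $\|\sigma\|_1$ is the nuclear norm of $A^\dagger$. Agent $i$ owns a block $A_i$ of rows and the corresponding block $b_i(k)$ of $b(k)$. Let $P_i$ be the coordinate projection of $\mathbb R^m$ onto that block. The LS solutions at iteration $k$ form the set $A^\dagger b(k)+\ker A$. The bandwidth is an integer $1\le\bar n<n$, and $q:=\lceil n/\bar n\rceil$.

**Definition 1.** In an *algorithm*, each agent $i$ forms at iteration $k$ an estimate $x_i(k)\in\mathbb R^n$ and a packet in $\mathbb R^{\bar n}$. Both are functions of $b_i(0),\dots,b_i(k)$ and of the packets formed by its neighbors before iteration $k$. These functions may depend on $A$, $G$ and $k$. The algorithm is *linear* if all of them are linear. It is *continuous* if every packet is a continuous function of $b(0),\dots,b(k)$, with no condition on the estimates.

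Some regularity is needed, since otherwise one real number can encode any vector.

**Definition 2.** A signal $b$ is *admissible* if $b(0)=0$ and $\|b(k)-b(k-1)\|\le1$ for all $k\ge1$. The *gain* of an algorithm is
$$\gamma:=\limsup_{k\to\infty}\ \sup_{b\text{ admissible}}\ \max_i\ \operatorname{dist}\big(x_i(k),\,A^\dagger b(k)+\ker A\big).$$

DT-SD-LS is linear. When each $b_i$ is assigned to a single portion, the constant $\kappa_3$ constructed in the proof of [1, Theorem 3] is an upper bound on its gain.

**Problem 1.** Estimate the infima $\gamma_{\rm lin}$ and $\gamma_{\rm con}$ of the gain over linear and over continuous algorithms.

**Remark 1 (On local information).** In [1], agent $i$ knows only $A_i$. Allowing dependence on $A$ and $G$ strengthens the lower bounds. For the upper bounds it amounts to a finite start-up exchange, which does not affect the gain. Besides a spanning tree, Algorithm 1 needs $A^\top A$, while Algorithm 2 uses $A$ itself. DT-SD-LS needs no such exchange.

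## III. Tracking via nonuniform periodic scheduling

### A. Intuition and algorithm formulation

Let $u:=U^\top b$. Then $A^\dagger b=V\Sigma u$, and $u=\sum_i\Sigma V^\top A_i^\top b_i$ is a sum of locally known terms.

By Lemma 2 in Section VI, the network can start $\bar n$ scalar summations at each even iteration $2\kappa$, and all agents know the results at iteration $2\kappa+4D-2$. We call these summations *slots* and number them consecutively. Slot $\nu\in\mathbb N$ starts at iteration $2\lfloor\nu/\bar n\rfloor$.

Assign the index $j$ to level $\lfloor\log j\rfloor$. If level $\ell$ receives a fraction $f_\ell$ of the slots, its outdated entries cause an error of order $w_\ell/(f_\ell\bar n)$. The sum of the squares of these errors is minimized by
$$f_\ell:=\big(w_\ell/S(\sigma)\big)^{2/3}.$$

Let $T_\ell$ be the least power of two with $T_\ell\ge2^\ell/f_\ell$. Give each index of level $\ell$ a residue class modulo $T_\ell$, with all classes disjoint. This can be done greedily in order of increasing period. Indeed, $\sum_\ell2^\ell/T_\ell\le1$, so the classes already used have density below one, and they are unions of classes modulo the current period. Unequal broadcast frequencies go back to [12], and this packing is the one used in pinwheel scheduling [13].

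**Algorithm 1 (Periodic tracking).**

1. Each agent initializes $\hat u=0$.
2. In each slot of the class of $j$, the network sums the current local terms of $u_j$.
3. At iteration $2\kappa+4D-2$, each agent writes the sums started at iteration $2\kappa$ into $\hat u$.
4. Each agent outputs $x_i=V\Sigma\hat u$.

### B. Tracking guarantee

**Theorem 1.** *Algorithm 1 is linear, and its gain satisfies $\gamma\le4D\sigma_1+4S(\sigma)/\bar n$.*

*Proof.* For large $k$, take the largest $\kappa$ with $2\kappa+4D-2\le k$. Then $\|\Sigma(u(k)-u(2\kappa))\|\le4D\sigma_1$.

Every level-$\ell$ entry of $\hat u$ was sampled fewer than $2T_\ell/\bar n$ iterations before $2\kappa$. The level-$\ell$ part of $u(2\kappa)-\hat u$ is therefore a sum of fewer than $2T_\ell/\bar n$ coordinate projections of increments of $u$. After multiplication by $\Sigma$, its norm is at most
$$\frac{2T_\ell\sigma_{2^\ell}}{\bar n}\le\frac{4w_\ell}{f_\ell\bar n}=\frac{4S(\sigma)\sqrt{f_\ell}}{\bar n}.$$
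The levels are orthogonal and $\sum_\ell f_\ell=1$, which proves the bound. ∎

## IV. Lower bounds on the tracking gain

### A. Reduction to a single receiver

A *$(\sigma,B)$-receiver* for admissible signals $u(k)\in\mathbb R^r$ obtains at each time $k\ge1$ a message in $\mathbb R^B$, which is a function of $u(1),\dots,u(k)$. It forms $\hat u(k)$ from the messages of times before $k$. Linear and continuous receivers are defined as in Definition 1. The receiver has *accuracy* $\gamma$ if
$$\|\Sigma(\hat u(k)-u(k))\|\le\gamma$$
for all $k\ge1$ and all admissible $u$. It cannot see the latest increment, so $\gamma\ge\sigma_1$.

**Lemma 1.** *Every algorithm has gain $\gamma\ge D\sigma_1/3$. Moreover, there are sequences $\sigma',\sigma''$ with*
$$\max\{\|\sigma'\|_1,\|\sigma''\|_1\}\ge\tfrac12\|\sigma\|_1,\qquad\max\{S(\sigma'),S(\sigma'')\}\ge\tfrac1{12}S(\sigma),$$
*such that for every $\gamma'>\gamma$ the algorithm yields a $(\sigma',\delta\bar n)$-receiver and a $(\sigma'',\delta\bar n)$-receiver of accuracy $\gamma'$. They are linear, or continuous, if the algorithm is.*

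*Proof.* Take two agents at distance $D$. Every agent is at distance at least $h:=\lceil D/2\rceil$ from one of them. Hence for one of the two, say $i$, the projection $P$ onto the entries owned at distance at least $h$ from $i$ satisfies $\|A^\dagger P\|\ge\sigma_1/\sqrt2$. Let $v=Pv$ be a unit vector attaining this norm. The two signals $b(t)=\pm\max\{t-k+h,0\}v$ give the same $x_i(k)$, so $\gamma\ge h\sigma_1/\sqrt2\ge D\sigma_1/3$.

Now take distinct agents $i',i''$ of degree at most $\delta$. Let $\sigma',\sigma''$ be the nonzero singular values of $A^\dagger(I-P_{i'})$ and $A^\dagger(I-P_{i''})$. Since
$$A^\dagger=A^\dagger(I-P_{i'})+A^\dagger(I-P_{i''})P_{i'},$$
we have $\|\sigma\|_1\le\|\sigma'\|_1+\|\sigma''\|_1$ and, by Weyl's inequality, $\sigma_{2j-1}\le\sigma'_j+\sigma''_j$. Thus $w_0\le w_0'+w_0''$ and $w_{\ell+1}\le2(w'_\ell+w''_\ell)$. It follows that
$$S(\sigma)^{2/3}\le(1+2^{2/3})\big(S(\sigma')^{2/3}+S(\sigma'')^{2/3}\big),$$
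which gives the factor $1/12$.

Choose $k_0$ after which the worst-case error is at most $\gamma'$. Write the reduced decomposition $A^\dagger(I-P_{i'})=V'\Sigma'U'^\top$, and feed the algorithm $b(k_0+k)=U'u(k)$, with $b=0$ earlier. The observations of agent $i'$ vanish, and it receives at most $\delta\bar n$ numbers per iteration. Since $V'^\top$ annihilates $\ker A$, the estimate $\hat u(k):=\Sigma'^{-1}V'^\top x_{i'}(k_0+k)$ has accuracy $\gamma'$. The same argument applies to $i''$. ∎

### B. Continuous algorithms

The next proof uses the Borsuk–Ulam theorem in the manner of the theory of nonlinear widths [14].

**Theorem 2.** *Every continuous algorithm satisfies*
$$\gamma\ge\max\Big\{\frac{D\sigma_1}3,\ \frac{\|\sigma\|_1}{40\,\delta\bar n}\Big\}.$$

*Proof.* By Lemma 1, it suffices to prove $\gamma\ge\|\sigma\|_1/(20B)$ for a continuous $(\sigma,B)$-receiver of accuracy $\gamma$. Put $\tau:=\|\sigma\|_1/(8B)$. Since $\gamma\ge\sigma_1$, we may assume $\tau\ge\sigma_1$. Then
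$$a_j:=\lceil\tau/\sigma_j\rceil\le2\tau/\sigma_j,\qquad\rho:=\sum_{j\le r}1/a_j\ge4B.$$

Let $T$ be a common multiple of the numbers $2a_j$. For each $j$, cut $\{1,\dots,T\}$ into intervals of length $2a_j$. On each interval place a tent in coordinate $j$, which rises for $a_j$ steps with slope $(\rho a_j)^{-1/2}$ and then falls back at the same rate. There are $N=T\rho/2\ge2BT$ tents. Every combination of them with coefficients in $[-1,1]$ is admissible, because $\sum_j(\rho a_j)^{-1}=1$.

By Lemma 3 in Section VI, some combination $u$ produces the same first $T$ messages as $-u$ and has at least $N-BT\ge T\rho/4$ coefficients of modulus one. Each such tent contributes at least
$$\frac{\sigma_j^2}{\rho a_j}\cdot\frac{2a_j^3}3\ge\frac{2\tau^2}{3\rho}$$
to $\sum_{k\le T}\|\Sigma u(k)\|^2$. Hence $\|\Sigma u(k)\|\ge\tau/\sqrt6$ for some $k\le T$. The receiver cannot distinguish $u$ from $-u$, so $\gamma\ge\tau/\sqrt6\ge\|\sigma\|_1/(20B)$. ∎

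### C. Linear algorithms

**Theorem 3.** *There is an absolute constant $c>0$ such that every linear algorithm satisfies*
$$\gamma\ge\max\Big\{\frac{D\sigma_1}3,\ \frac{c\,S(\sigma)}{\delta\bar n}\Big\}.$$

We first describe the idea. We probe the receiver with pulses, using a different time scale at each level, and record its responses in a square matrix $M$. The bandwidth forces $M$ to have at most half of full rank. By linearity, errors caused by disjoint periods of the past can be superposed, so all time scales share one error budget.

If the gain is too small, the blocks of $M$ that involve nearby levels and nearby times are close to the identity. The whole matrix need not be, since messages can mix levels and replay the distant past. We therefore merge the blocks in stages, and use causality to show that a smoothed rank barely decreases. Log-determinants as a substitute for rank [15] and randomly shifted partitions [16] are familiar devices from other settings.

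*Proof.* By Lemma 1, it suffices to prove $\gamma\ge cS/B$ for a linear $(\sigma,B)$-receiver of accuracy $\gamma$, where $S=S(\sigma)$.

**Step 1: Levels and time scales.** Put $z_\ell:=w_\ell^{2/3}$. The levels with $2^\ell<8B$ contribute at most $11(B\sigma_1)^{2/3}$ to $S^{2/3}=\sum_\ell z_\ell$. If they contribute at least half, the claim follows from $\gamma\ge\sigma_1$. Otherwise, discard them.

Call a remaining level $\ell$ *dominant* if $z_{\ell'}\le2^{|\ell-\ell'|/2}z_\ell$ for all remaining $\ell'$. Given any remaining $\ell$, let $\ell^*$ be a remaining level that maximizes $2^{-|\ell-\ell^*|/2}z_{\ell^*}$. By the triangle inequality $\ell^*$ is dominant, and $z_\ell\le2^{-|\ell-\ell^*|/2}z_{\ell^*}$. Since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$, the dominant levels carry at least a sixth of the remaining sum. Keeping the better parity class, we obtain a set $\mathcal L$ of dominant levels, any two at least 2 apart, with
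$$Z:=\sum_{\ell\in\mathcal L}z_\ell\ge S^{2/3}/24.$$
In the rest of the proof, all levels belong to $\mathcal L$.

Set $f_\ell:=z_\ell/Z$ and $N_\ell:=2^{\ell-1}$. Let $a_\ell$ be the power of two with
$$2Bf_\ell\le\frac{N_\ell}{2a_\ell}<4Bf_\ell .$$
Since $N_\ell\ge4B$, we have $a_\ell\ge1$. For $d=\ell'-\ell\ge2$, dominance gives $2^{d/2-1}<a_{\ell'}/a_\ell<2^{3d/2+1}$. Hence
$$2\le a_{\ell'}/a_\ell\le4^{\ell'-\ell}\qquad(\ell<\ell').\tag{1}$$

Let $T:=2\max_\ell a_\ell$. For each $\ell$, cut $\{1,\dots,T\}$ into *$\ell$-intervals* of length $2a_\ell$. These partitions are nested. An *index* is a triple $(\ell,\mathcal I,j)$, where $\mathcal I$ is an $\ell$-interval and $N_\ell<j\le2N_\ell$. Level $\ell$ has $K_\ell=TN_\ell/(2a_\ell)$ indices, and their total number is $K\ge2BT$. We have $K_\ell\le2Kf_\ell$ and $\sigma_{2^\ell}a_\ell\ge Z^{3/2}\sqrt{f_\ell}/(16B)$. Therefore
$$\frac{K_\ell}{(\sigma_{2^\ell}a_\ell)^2}\le\frac{512KB^2}{Z^3}\le\frac{CKB^2}{S^2}.\tag{2}$$

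**Step 2: The response matrix.** Call a time $t$ *blocked for $\ell'$* if there are a level $\ell\le\ell'$ and a multiple $k\ge t$ of $a_\ell$ such that
$$k-t+1\le4^{\ell-\ell'-1}a_\ell .$$
In either half of an $\ell'$-interval $\mathcal I'$, the fraction of blocked times is at most $\sum_{d\ge0}4^{-d-1}=1/3$.

Define a pulse $\phi_{\mathcal I'}$ that vanishes outside $\mathcal I'$. It rises from 0 to 1 by equal increments at the unblocked times of the first half, and returns to 0 in the same way during the second half. Its increments $\phi_{\mathcal I'}(t)-\phi_{\mathcal I'}(t-1)$ have modulus at most $2/a_{\ell'}$. For an $\ell$-interval $\mathcal I$, let $k_{\mathcal I}$ be the last time of its first half. This is a multiple of $a_\ell$.

Draw $t_0$ uniformly from $\{0,\dots,T-1\}$, and put $\theta_\ell:=a_\ell N_\ell^{-1/4}$. Define a $K\times K$ matrix $M$ as follows. For the column $(\ell',\mathcal I',j')$, feed the receiver the pulse $\phi_{\mathcal I'}(\cdot-t_0)$ in coordinate $j'$. The entry in row $(\ell,\mathcal I,j)$ is
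$$(\theta_{\ell'}/\theta_\ell)\,\hat u_j(t_0+k_{\mathcal I}).$$
With $u_j$ in place of $\hat u_j$, this rule would give the identity matrix. All messages up to time $t_0$ vanish, so $M$ factors linearly through the next $T$ messages. Thus
$$\operatorname{rank}M\le BT\le K/2.\tag{3}$$

**Step 3: Local error estimates.** Draw $\omega_0,\omega_1,\dots$ uniformly from $\{0,1,2,3\}$, independently of each other and of $t_0$. At *stage* $h$, partition the integers $\ell$ into *groups* according to the value of $\lfloor(\ell+\sum_{i<h}\omega_i4^i)/4^h\rfloor$. The groups are intervals of length $4^h$ with a uniformly random offset, and they are nested as $h$ grows.

For a group that meets $\mathcal L$, take an interval of its highest level. The indices whose level lies in the group and whose interval lies in that interval form a *cell*. The cells partition the indices and are also nested as $h$ grows.

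Let $M_h$ be obtained from $M$ by setting to zero all entries between different stage-$h$ cells. For $g\in\mathbb N$, let $E_{h,g}$ retain those entries of $M_h-I$ whose row and column levels differ by at least $g$. We claim that
$$\mathbb E\|E_{h,g}\|_F^2\le\varepsilon K4^h2^{-g/2},\qquad\varepsilon:=C_0(\gamma B/S)^2,\tag{4}$$
where $C_0$ is an absolute constant.

Seen from time $k$, an increment at time $t\le k$ has *lag* $k-t+1$. For a set $W$ of lags, let $\Gamma_k(W)$ be the largest value of $\|\Sigma(\hat u(k)-u(k))\|$ over admissible signals whose nonzero increments have lags in $W$. If the sets $W^{(1)},W^{(2)},\dots$ are disjoint, every signed sum of their maximizers is admissible. Averaging over the signs and using linearity gives
$$\sum_i\Gamma_k(W^{(i)})^2\le\gamma^2.\tag{5}$$

Put $H:=4^h$ and $W_\ell:=(4^{-H}a_\ell,\,4^Ha_\ell]$. The $a_\ell$ are distinct powers of two. Sorting by $\log a_\ell$ modulo $4H$ therefore splits these windows into $4H$ families of disjoint sets. By (5),
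$$\bar\Gamma_\ell^2:=\frac1T\sum_{k=1}^{2T}\Gamma_k(W_\ell)^2\quad\text{satisfies}\quad\sum_\ell\bar\Gamma_\ell^2\le8H\gamma^2.\tag{6}$$
Also, $\mathbb E\,\Gamma_{t_0+k_{\mathcal I}}(W_\ell)^2\le\bar\Gamma_\ell^2$ for every $\ell$-interval $\mathcal I$.

Consider a row $(\ell,\mathcal I,j)$ and a column $(\ell',\mathcal I',j')$ in the same cell. Every nonzero increment of $\phi_{\mathcal I'}$ up to time $k_{\mathcal I}$ has its lag in $W_\ell$, for the following reasons.

- The lag is at most the duration of the cell, which by (1) is at most $2\cdot4^{H-1}a_\ell$.
- If $\ell'\le\ell$, then $k_{\mathcal I}$ is a multiple of $a_{\ell'}$. Blocking makes the lag exceed $a_{\ell'}/4\ge4^{-H}a_\ell$.
- If $\ell'>\ell$, blocking makes the lag exceed $4^{\ell-\ell'-1}a_\ell\ge4^{-H}a_\ell$.

Fix $\ell,\mathcal I,\ell'$. Let $Y$ be the submatrix of $M_h-I$ formed by the $N_\ell$ rows $(\ell,\mathcal I,\cdot)$ and the level-$\ell'$ columns in their cell. Split a coefficient vector $v$ into blocks $v_{\mathcal I'}\in\mathbb R^{N_{\ell'}}$. The intervals $\mathcal I'$ are disjoint, and $\sigma_j\ge\sigma_{2^\ell}$ in the chosen rows. Hence
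$$\|Yv\|\le\chi\max_{\mathcal I'}\|v_{\mathcal I'}\|,\qquad\chi:=\frac{\theta_{\ell'}}{\theta_\ell}\cdot\frac{2\,\Gamma_{t_0+k_{\mathcal I}}(W_\ell)}{a_{\ell'}\sigma_{2^\ell}}.$$
In particular $\|Y\|\le\chi$, so $\|Y\|_F^2\le N_\ell\chi^2$. Averaging over vectors $v$ with independent entries $\pm1$ also gives $\|Y\|_F^2\le N_{\ell'}\chi^2$. By the choice of $\theta$, the smaller of these bounds is
$$\|Y\|_F^2\le\frac{4N_\ell\,\Gamma_{t_0+k_{\mathcal I}}(W_\ell)^2}{(\sigma_{2^\ell}a_\ell)^2}\,2^{-|\ell-\ell'|/2}.$$
Summing, and using $\sum_{|d|\ge g}2^{-|d|/2}\le7\cdot2^{-g/2}$, we get
$$\mathbb E\|E_{h,g}\|_F^2\le28\cdot2^{-g/2}\sum_\ell\frac{K_\ell\bar\Gamma_\ell^2}{(\sigma_{2^\ell}a_\ell)^2}.$$
Together with (2) and (6), this proves (4).

**Step 4: Merging the cells.** Suppose, for a contradiction, that $\varepsilon\le2^{-274}$. Define
$$\Psi_\lambda(X):=\log\det(I+\lambda X^\top X),\qquad\lambda_h:=2^{2^{h-1}},\qquad R_h:=\frac{\mathbb E\,\Psi_{\lambda_h}(M_h)}{\log\lambda_h}.$$
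We use properties (a)–(d) of $\Psi$ from Lemma 4 in Section VI.

Fix $h\ge9$. Write $M_{h+1}=\tilde M+X$, where $\tilde M$ retains the entries whose two levels lie in the same stage-$h$ group. Within such a group, a pulse in a later cell cannot affect a row in an earlier cell. So $\tilde M$ is block triangular, with block diagonal part $M_h$. By (c) and (b),
$$\Psi_{\lambda_h}(M_h)\le\Psi_{\lambda_h}(\tilde M)\le\Psi_{\lambda_h}(M_{h+1})+\Psi_{\lambda_h}(X)+K.\tag{7}$$

Let $g:=2^h$, so that $\lambda_h=2^{g/2}$. Call a row *marginal* if its level is among the first $g$ or the last $g$ integers of its stage-$h$ group. The expected number of marginal rows is $2^{1-h}K=K/\log\lambda_h$. All nonzero entries of $X$ are entries of $E_{h+1,0}$, and those in nonmarginal rows are entries of $E_{h+1,g}$.

Apply the first inequality of (a) to $X$, and use $\log(1+\lambda_hx)\le\log\lambda_h+\log(1+x)$ in the marginal rows. Jensen's inequality and (4) give
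$$\mathbb E\,\Psi_{\lambda_h}(X)\le K+K\log\Big(1+\frac{\mathbb E\|E_{h+1,0}\|_F^2+\lambda_h\mathbb E\|E_{h+1,g}\|_F^2}K\Big)\le(2h+5)K.$$
Since $\|M_{h+1}\|_F^2\le2K+2\|E_{h+1,0}\|_F^2$, property (a) also gives
$$\mathbb E\,\Psi_1(M_{h+1})\le K\log(3+2\cdot4^{h+1})\le(2h+4)K.$$
Now apply (d) to $M_{h+1}$ in (7), noting that $\lambda_{h+1}=\lambda_h^2$. Taking expectations and dividing by $2^{h-1}$ yields
$$R_h\le R_{h+1}+(3h+8)2^{1-h}K.\tag{8}$$

At stage 9, properties (b) and (a) and estimate (4) give
$$256K\le\Psi_{\lambda_9}(I)\le\mathbb E\,\Psi_{\lambda_9}(M_9)+K\log(1+2^{256}4^9\varepsilon)+K,$$
so $R_9\ge254K/256$. Since $\sum_{h\ge9}(3h+8)2^{1-h}=76/256$, inequality (8) shows that $R_h\ge178K/256$ for all $h\ge9$.

On the other hand, with probability at least $1-L4^{-h}$ all levels lie in one stage-$h$ group, and then $M_h=M$. Let $\mu:=\max_{t_0}\|M\|_F$, which bounds every $\|M_h\|$. By (3),
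$$R_h\le\Big(\frac K2+KL4^{-h}\Big)\frac{\log(1+\lambda_h\mu^2)}{\log\lambda_h}\longrightarrow\frac K2\qquad(h\to\infty).$$
This is a contradiction. Hence $\varepsilon>2^{-274}$, which means $\gamma\ge cS/B$. ∎

**Remark 2 (On the constants).** The constant in Theorem 3 is very small and has not been optimized. That theorem settles the order of growth, while Theorem 2 is the bound to use numerically. Some dependence on the degrees is unavoidable. On a complete graph with at most $\bar n$ rows per agent, broadcasting $b_i$ gives gain at most $\sigma_1$.

## V. Tracking via data-dependent scheduling

### A. Intuition and algorithm formulation

An admissible signal cannot move at full speed in all levels at once. In the spirit of event-based sampling [10], we give each level a clock that runs faster while that level moves. The clocks must be computable from local terms, and the packets must remain continuous when bandwidth passes from one level to another.

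In this section, put
$$s:=\lceil\log p\rceil,\qquad\eta:=26/\bar n,\qquad\bar w:=\sum_\ell w_\ell,\qquad f_\ell:=w_\ell/\bar w.$$
Interpolate $b$ linearly and let $\beta(t):=b(\eta t)$. Then $\|\dot\beta\|\le\eta$ for admissible $b$. The positive integer values of $t$ are called *ticks*.

*Subspaces.* Let $\mathcal U_\ell$ be spanned by the columns $j<2^{\ell+1}$ of $U$, with $\mathcal U_\ell=\{0\}$ for $\ell<0$. Define
$$\mathcal V_\ell:=\bigoplus_iP_i\mathcal U_\ell,\qquad\mathcal F_\ell:=\mathcal U_\ell+\mathcal V_{\ell-s},\qquad\mathcal H_\ell:=\mathcal F_\ell\ominus\mathcal F_{\ell-1}.$$
Then $\dim\mathcal H_\ell\le\dim\mathcal F_\ell\le2^{\ell+2}$. Let $\Pi_\ell$ and $Q_\ell$ be the orthogonal projections onto $\mathcal H_\ell$ and $\mathcal V_\ell\ominus\mathcal V_{\ell-s-1}$, respectively. The matrix $Q_\ell$ is block diagonal, so $\|Q_\ell v\|^2$ is a sum of local terms. For all $v\in\mathbb R^m$,
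$$\|\Pi_\ell v\|\le\|Q_\ell v\|,\qquad\sum_\ell\|Q_\ell v\|^2\le(s+1)\|v\|^2,\qquad\|A^\dagger v\|^2\le\sum_\ell\sigma_{2^\ell}^2\|\Pi_\ell v\|^2.\tag{9}$$
The first inequality follows from $\mathcal V_{\ell-s-1}\subseteq\mathcal F_{\ell-1}\subseteq\mathcal F_\ell\subseteq\mathcal V_\ell$. The second holds because each space $\mathcal V_\ell\ominus\mathcal V_{\ell-1}$ is counted at most $s+1$ times. For the third, start from
$$\|A^\dagger v\|^2\le\sum_\ell(\sigma_{2^\ell}^2-\sigma_{2^{\ell+1}}^2)\|\operatorname{proj}_{\mathcal U_\ell}v\|^2,$$
replace $\mathcal U_\ell$ by the larger space $\mathcal F_\ell$, and sum by parts.

*Clocks and samples.* Define the rates
$$\varphi_\ell(t):=f_\ell+\frac{\|Q_\ell\dot\beta(t)\|^2}{(s+1)\eta^2}.$$
For admissible $b$, (9) gives $\sum_\ell\varphi_\ell\le2$. The odd multiples of $2^\ell$ cut $[0,\infty)$ into *epochs* of level $\ell$. At most one epoch ends at each tick. The clock $\Theta_\ell$ equals $\int_0^t\varphi_\ell$ at the endpoints $t$ of these epochs and is linear in between. Its slope is at least $f_\ell>0$.

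Pad an orthonormal basis of $\mathcal H_\ell$ with zero vectors to length $2^{\ell+2}$, and repeat it periodically to obtain vectors $v_{\ell\nu}$, $\nu\in\mathbb N$. The *samples* are
$$y_{\ell\nu}:=v_{\ell\nu}^\top\,\beta\big(\Theta_\ell^{-1}(\nu)\big).$$

*The queue.* When an epoch $[t',t]$ of level $\ell$ ends, a *job* of level $\ell$ is released. It consists of the segment $[\Theta_\ell(t'),\Theta_\ell(t)]$ followed by a blank of length one. At each tick, after the release, a server processes 4 units of length, or all that is waiting if this is less. It takes jobs in order of increasing level, and in order of release within a level.

Let $\omega_{\ell\nu}(t)$ be the length of the part of $[\nu,\nu+1]$ processed in level-$\ell$ segments at tick $t$. Every job whose segment is worked on during a tick, except possibly the last, has its whole blank processed in that tick. Hence at most four pieces of segments are processed, of total length at most 4. A piece of length $x$ overlaps at most $x+2$ unit intervals. So at most 12 of the weights $\omega_{\ell\nu}(t)$ are nonzero.

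**Algorithm 2 (Data-dependent tracking).** Fix distinct positive numbers $\xi_{\ell\nu}$. For each tick $t$:

1. If an epoch ends at $t$, the network computes its clock value with one summation.
2. Each agent updates its own copy of the queue.
3. The network computes the 12 sums $\sum_{\ell,\nu}\omega_{\ell\nu}(t)\,\xi_{\ell\nu}^{\,e}\,y_{\ell\nu}$, $e=0,\dots,11$.
4. Each agent solves this Vandermonde system for the samples with nonzero weight.
5. Each agent forms $\hat\beta(t)=\sum y_{\ell\nu}v_{\ell\nu}$ from the latest known sample of each basis vector, and outputs $A^\dagger\hat\beta(t)$.

### B. Tracking guarantee

**Theorem 4.** *Algorithm 2 can be run with packets in $\mathbb R^{\bar n}$. It is continuous, and*
$$\gamma\le12D\sigma_1+650\sqrt{1+\lceil\log p\rceil}\ \frac{\|\sigma\|_1}{\bar n}.$$

*Proof.* **Timing.** Call the slots $13t,\dots,13t+12$ *frame* $t$. They start after iteration $\eta t-2$, and their results are known by iteration $\eta(t+1)+4D-2$. Put $\tau:=\lceil4D/\eta\rceil+1$. When frame $t+\tau$ starts, the results of frame $t$ and the local parts of $\beta$ on $[0,t]$ are available.

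Perform step 1 for tick $t$ in the first slot of frame $t+\tau$, and step 3 in the other twelve slots of frame $t+2\tau$. A sample with nonzero weight at tick $t$ was taken before $t$, at a time determined by the clock values already shared. So the quantities in step 3 are sums of locally known terms. At iteration $k$, the agents can output $A^\dagger\hat\beta(t)$ for $t=\lfloor k/\eta\rfloor-3\tau$. For admissible $b$,
$$\|A^\dagger(b(k)-\beta(t))\|\le(12D+7\eta)\sigma_1.\tag{10}$$

**Continuity.** The clock values are continuous in $b$. So are the sampling times, because the slopes are at least $f_\ell$, and therefore so are the local terms of the samples. The release times and priorities of the jobs do not depend on $b$. Thus each weight is obtained from clock values by finitely many sums, differences, minima and maxima. Locally in $b$, only finitely many weights can be nonzero at a given tick. Every packet is therefore continuous.

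**Waiting times.** From now on let $b$ be admissible. During $d$ consecutive ticks, the released jobs of levels at most $\ell$ have blanks of total length at most $d$. Their epochs lie in an interval of length $d+2^{\ell+1}$, so their segments have total length at most $2(d+2^{\ell+1})$.

Suppose that the backlog of these levels is zero after some tick and positive after each of the next $d$ ticks. The server has then spent $4d$ units on them, so $4d<3d+2^{\ell+2}$. Hence every level-$\ell$ job is completed within $2^{\ell+2}$ ticks of its release.

**Error.** Fix a level $\ell$ and a large tick $t$. Let $t_2$ be the last epoch end of this level with $t_2\le t-2^{\ell+2}$. Then $t-t_2\le6\cdot2^\ell$, and all samples with $\nu<\Theta_\ell(t_2)$ are known at tick $t$.

Let $t_1$ be the last epoch end with $\Theta_\ell(t_1)\le\Theta_\ell(t_2)-2^{\ell+2}$. It exists for all large $t$, uniformly in $b$. Each basis vector of $\mathcal H_\ell$ has its latest known sample in $[t_1,t]$. The clock advances by at most $2^{\ell+2}$ per epoch, so
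$$\int_{t_1}^t\varphi_\ell\le8\cdot2^\ell+12\cdot2^\ell=20\cdot2^\ell.$$
The vector $\Pi_\ell(\beta(t)-\hat\beta(t))$ is the integral over $[t_1,t]$ of orthogonal projections of $\Pi_\ell\dot\beta$. Using (9) and $\sqrt{\varphi_\ell-f_\ell}\le\varphi_\ell/(2\sqrt{f_\ell})$, we obtain
$$\|\Pi_\ell(\beta(t)-\hat\beta(t))\|\le\int_{t_1}^t\|Q_\ell\dot\beta\|\le\frac{10\eta\sqrt{s+1}\;2^\ell}{\sqrt{f_\ell}}.$$
Since $\sum_\ell w_\ell^2/f_\ell=\bar w^2$, the last inequality of (9) gives
$$\|A^\dagger(\beta(t)-\hat\beta(t))\|\le10\eta\sqrt{s+1}\,\bar w\le520\sqrt{s+1}\,\|\sigma\|_1/\bar n.$$
Add (10), and note that $7\eta\sigma_1\le130\sqrt{s+1}\,\|\sigma\|_1/\bar n$ because $s\ge1$. ∎

**Corollary 1.** *For all $A$ and $G$,*
$$\gamma_{\rm con}\le\gamma_{\rm lin}\le C\delta\sqrt{\log q}\;\gamma_{\rm con}.$$
*For all integers $\bar n\ge1$ and $q\ge2$, there is a two-agent problem with $n=q\bar n$ for which $\gamma_{\rm lin}\ge c\sqrt{\log q}\,\gamma_{\rm con}$.*

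*Proof.* Linear algorithms are continuous, which gives the first inequality. The levels with $2^\ell<\bar n$ contribute $O((\bar n\sigma_1)^{2/3})$ to $S(\sigma)^{2/3}$, and there are at most $1+\log q$ other levels. Hölder's inequality gives
$$S(\sigma)\le C\big(\bar n\sigma_1+\sqrt{\log q}\,\|\sigma\|_1\big).$$
Theorems 1 and 2 now give the second inequality.

For the example, let $\sigma_j=1/\max\{j,\bar n\}$ for $j\le n$, and $A_1=A_2=2^{-1/2}\Sigma^{-1}$. Then $\|\sigma\|_1\le1+\ln q$, and at least $\lfloor\log q\rfloor$ levels have $w_\ell=1$. Theorem 3 gives $\gamma_{\rm lin}\ge c(\log q)^{3/2}/\bar n$, while Theorem 4 gives $\gamma_{\rm con}\le C(\log q)/\bar n$. ∎

**Remark 3 (Comparison with the $\ell_2$ gain).** Corollary 1 does not conflict with [11]. That work measures energy and decides when to send the whole state. Here the peak error is measured, and the scheduler decides which part of the state to send.

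## VI. Technical results

The first lemma is the usual pipelined summation on a tree.

**Lemma 2.** *Suppose that, for each $\kappa\in\mathbb N$, agent $i$ knows a vector $v_i(\kappa)\in\mathbb R^{\bar n}$ at iteration $2\kappa$. With linear packets in $\mathbb R^{\bar n}$, all agents can know $\sum_iv_i(\kappa)$ at iteration $2\kappa+4D-2$.*

*Proof.* Take a rooted spanning tree of depth $h\le D$. An agent of depth $g\ge1$ broadcasts the sum over its subtree at the even iteration $2(\kappa+h-g)$, two iterations after its children. An agent of depth $g<h$ broadcasts the total at the odd iteration $2(\kappa+h+g)-1$. No agent sends two packets in one iteration, and the last packet is available at iteration $2\kappa+4h-2$. ∎

The Borsuk–Ulam theorem [17] states that a continuous map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ takes equal values at some pair of antipodal points.

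**Lemma 3.** *Let $F:[-1,1]^N\to\mathbb R^d$ be continuous, with $d<N$. There is a point $z$ with $F(z)=F(-z)$ that has at least $N-d$ entries of modulus one.*

*Proof.* The values at $1,\dots,N$ of the polynomials of degree at most $d$ form a subspace of $\mathbb R^N$ of dimension $d+1$. A unit vector $v$ in this subspace has at most $d$ zero entries. Hence the $(d+1)$-th smallest modulus $\theta(v)$ of its entries is positive. Clip each entry of $v/\theta(v)$ to $[-1,1]$, and call the result $z(v)$. This map is continuous and odd, and $z(v)$ has at least $N-d$ entries of modulus one. Apply the Borsuk–Ulam theorem to $v\mapsto F(z(v))$. ∎

**Lemma 4.** *Let $X,Y$ be real $K\times K$ matrices, let $X_\alpha$ be the rows of $X$, and let $\lambda\ge1$. The function $\Psi_\lambda(X)=\log\det(I+\lambda X^\top X)$ has the following properties.*

*(a) $\Psi_\lambda(X)\le\sum_\alpha\log(1+\lambda\|X_\alpha\|^2)\le K\log(1+\lambda\|X\|_F^2/K)$.*

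*(b) $\Psi_\lambda(X\pm Y)\le\Psi_\lambda(X)+\Psi_\lambda(Y)+K$.*

*(c) If $X$ is block triangular and $Y$ is its block diagonal part, then $\Psi_\lambda(Y)\le\Psi_\lambda(X)$.*

*(d) $2\Psi_\lambda(X)\le\Psi_1(X)+\Psi_{\lambda^2}(X)$.*

*Proof.* Fischer's inequality [18] bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. For a matrix $X$ of any shape, $\det(I+\lambda X^\top X)=\det(I+\lambda XX^\top)$. So $\Psi_\lambda$ of a matrix is at most the sum of $\Psi_\lambda$ over any partition of its rows. Together with concavity of the logarithm, this gives (a).

For (b), use
$$I+\lambda(X\pm Y)^\top(X\pm Y)\preceq2\,(I+\lambda X^\top X+\lambda Y^\top Y),$$
and apply the same fact to $X$ stacked on $Y$.

For (c), the Cauchy–Binet formula gives
$$\det(I+\lambda X^\top X)=\sum_{|J|=|J'|}\lambda^{|J|}(\det X_{J,J'})^2.$$
A nonzero minor of $Y$ uses equally many rows and columns from each block. The corresponding submatrix of $X$ is block triangular and has the same determinant.

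For (d), apply $(1+\lambda x)^2\le(1+x)(1+\lambda^2x)$ to each eigenvalue $x$ of $X^\top X$. ∎

## VII. Examples

*A well-conditioned problem on a ring.* Suppose that $A$ has full column rank and bounded condition number, and that $G$ is a ring, the topology simulated in [1]. Both $\|\sigma\|_1$ and $S(\sigma)$ are of order $n\sigma_1$. By Theorems 1 and 2, both optimal gains are of order
$$(D+q)\,\|A^\dagger\|.$$
Thus the normalized gain $\gamma/\|A^\dagger\|$ of every continuous algorithm grows at least linearly in the number of portions. At the optimum, the costs of distance and of bandwidth add.

*A problem on which cyclic scheduling loses a factor $q$.* Take two agents with $A_1=A_2=\operatorname{diag}(1,n,\dots,n)$. Then $w_0\le1$ and $w_\ell\le2^\ell/n$ for $\ell\ge1$, so $S(\sigma)=O(1)$. Algorithm 1 has gain $O(1)$.

For diagonal $A_i$, the updates of [1, Algorithm 3] decouple across coordinates. The first entry of $b_1$ affects only the first entries of the estimates, which are transmitted once every $q$ iterations. Start a ramp of slope $\pm1$ in this entry just after such a transmission. After $q$ steps, agent 2 has the same estimate for both signs, while the first entries of the two LS solutions are $\pm q/2$. Hence DT-SD-LS has gain at least $q/2$, whatever its step size and tunable parameters.

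## VIII. Conclusion

On connected graphs with two vertices of bounded degree, we determined the optimal tracking gain of linear algorithms up to constant factors, for every coefficient matrix and every distribution of its rows. Periodic scheduling attains it, provided that it runs in the singular basis and allocates bandwidth by a two-thirds power law. Continuous nonlinear algorithms can improve on this by a factor of order $\sqrt{\log q}$, and by no more.

Three questions remain open. For continuous algorithms on these graphs, our bounds match when $p$ is bounded, but in general they differ by a factor $O(\sqrt{\log\min\{p,q\}})$. Theorem 3 does not cover linear packets combined with nonlinear estimates. Finally, we have not determined the optimal gain on dense graphs, where the degree factor $\delta$ separates the upper and lower bounds.
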